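# A √e Law for Event-Triggered Active Disturbance Rejection Control at High Order and High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the communication efficiency of event-triggered active disturbance rejection control (ADRC) is determined asymptotically for Lipschitz lower triangular systems of order $n$ driven by bounded noise and colored noise. The total disturbance has nondegenerate volatility and the output is measured exactly. The input is piecewise constant, has bounded power, and is updated on average at most once per time $h$. As $h\to0$ and then $n\to\infty$, the least mean square output is, up to the volatility factor, $(e/\pi+o(1))^{2n}h^{2n+1}$ for periodic updates and $(\sqrt e/\pi+o(1))^{2n}h^{2n+1}$ over all causal triggering rules. If the ratio of the volatility bounds is subexponential in $n$, event triggering therefore divides the necessary update rate by exactly $\sqrt e$ in this limit, and the mean square output at equal rate by $e^{n+o(n)}$. An output-feedback ADRC with dwell time $h$ attains this gain. Periodic event-triggered control attains it with $\exp(O(n\ln n))$ clock ticks per update, while with at most $\exp(n^{\vartheta})$ ticks, $\vartheta<1$, its limiting rate gain is one.

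## 1. Introduction

Active disturbance rejection control (ADRC) collects unknown dynamics and external noise into one total disturbance, estimates it by an extended state observer (ESO), and cancels it by feedback [2]. Over a network every change of the input costs a transmission, and this motivates event-triggering mechanisms (ETMs). For random nonlinear systems, event-triggered ESOs were studied in [3]. Wu, Deng, Zeng, Zhou and Li [1] closed the loop with ETMs that have a dwell time. In terms of the dwell time $\upsilon$ of the controller, their mean square bound has order $\upsilon^{3/(2n+5)}$. They left open the design of a periodic event-triggered ADRC, whose executions lie on a clock grid [4], and the comparison of communication efficiency. Behind that comparison is a basic question: how many updates can any ETM save for such plants?

On the one hand, sharp answers are known for integrators. Åström and Bernhardsson [5] found a factor of three for the scalar integrator with impulse control, which is the order-zero version of the present problem. The optimality of their rule was shown in [6]. For $d$-dimensional integrators the factor lies between $1+2/d$ and $3$ [7], and level triggering can lose to periodic control in large consensus networks [8]. In these settings one event resets the whole error. For more general linear plants, strict improvements over periodic control were obtained in [9,10], without identifying the best possible gain.

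On the other hand, one update of a zero-order hold cannot reset a plant of high order. Periodic control is then limited by unstable sampling zeros [11,12,13]. With free update times, the response to the input is a free-knot spline. Even noncausal free-knot approximation of integrated Brownian motion has the same order of error as approximation on a grid [14]. The value of triggering must therefore be sought in the constant.

This paper finds the exponential growth rate of that constant in the plant order, in the limit of fast updating. The contributions are as follows.

a) For nondegenerate noise and bounded input power, a lower bound is proved for all causal controllers and ETMs, including those that know the model and the past noise. Only the long-run average update rate is constrained.

b) An ADRC using exact output samples is shown to attain this bound to exponential order. To my knowledge, the resulting factor $\sqrt e$ is the first sharp counterpart of the factor three for zero-order hold control at high relative degree.

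c) In the same limit, periodic event-triggered control attains the full gain with $\exp(O(n\ln n))$ clock ticks per update, and no rate gain with $\exp(n^\vartheta)$ ticks for any $\vartheta<1$.

Several ingredients have precedents. These are Poisson–Jensen bounds on feedback performance [15], high-order noise shaping [16], event timing as a resource [17], and the link between free-knot splines and rational functions [18]. The periodic constant $e/\pi$ is what classical spectral factorization suggests. The new parts are the converse for adaptive update times and the controller that matches it.

Section 2 states the problem. Section 3 gives the design and the main results, which are proved in Section 4. Section 5 contains an example, and Section 6 concludes.

## 2. Problem formulation and preliminaries

We write $m=n+1$ and $S(t)=\max(t,0)^n/n!$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ is the mean square norm. For complex $z$ we put $\eta=|\operatorname{Im}z|$. Positive constants $c,C$ do not depend on $m$, $h$ or the plant. Constants $C_0$ may depend on $n$ and the plant, but not on $h$. The symbol $\Lambda$ denotes a constant of size at most $m^{Cm}$, and $a\lesssim b$ means $a\le m^Cb$. All of these may change from line to line. For Jensen's formula, the two-constants and three-lines theorems, and outer functions, see [19,20].

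The plant is that of [1]:
$$
\begin{cases}
\dot x_i=x_{i+1}+g_i(x_1,\dots,x_i),\qquad 1\le i<n,\\
\dot x_n=f(t,x,w_1,w_2)+g_n(x)+u,\\
y=x_1 .
\end{cases}\tag{1}
$$
The bounded noise is $w_1(t)=\psi(t,B_1(t))$. The colored noise solves $dw_2=-\rho_1w_2\,dt+\rho_1\sqrt{2\rho_2}\,dB_2$ with $\rho_1,\rho_2>0$. Here $B_1,B_2$ are independent standard Brownian motions, and the initial values are deterministic.

A *controller* is a right-continuous, piecewise constant input such that $u(t)$ is a measurable function of $(B_1,B_2)|_{[0,t]}$ and an independent random seed. Let $\mathcal N(T)<\infty$ be its number of jumps in $[0,T]$. The controller is *$h$-admissible* if
$$
\limsup_{T\to\infty}\frac{\mathbb E\mathcal N(T)}T\le\frac1h,\qquad
\limsup_{T\to\infty}\frac1T\int_0^T\mathbb Eu^2\,dt\le P_0, \tag{2}
$$
where the power bound $P_0$ is fixed in Section 3. Its cost is
$$
J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb Ey^2\,dt .
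$$
Three infima of $J$ over $h$-admissible controllers are compared:

- $J^{\rm ev}(h)$, with no further restriction;
- $J^{K}(h)$, with all jumps in a deterministic set of upper density at most $K/h$;
- $J^{\rm per}(h)$, with all jumps in a deterministic translate of $h\mathbb Z$.

The second class contains periodic event-triggered control with $K\ge1$ clock ticks per time $h$. It also contains all nonuniform time-triggered schedules of rate $1/h$. Clearly $J^{\rm ev}\le J^K\le J^{\rm per}$.

## 3. Event-triggered ADRC design and main results

The random total disturbance at the origin is
$$
\phi(t)=\Phi(t,B_1(t),w_2(t)),\qquad \Phi(t,b_1,b_2)=f(t,0,\psi(t,b_1),b_2).
$$
Subscripts $1,2$ on $\Phi$ denote derivatives in $b_1,b_2$. The volatility of $\phi$ is $\sigma=(\Phi_1^2+2\rho_1^2\rho_2\Phi_2^2)^{1/2}$.

**Assumption (A1).** Each $g_i$ is globally Lipschitz with $g_i(0)=0$. The function $f(t,x,\psi(t,b_1),b_2)$ is continuous, and globally Lipschitz in $x$ uniformly in the other arguments.

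**Assumption (A2).** $\Phi$ is $C^1$ in $t$ and $C^2$ in $(b_1,b_2)$, and $|\Phi|+|\partial_t\Phi|\le C_0(1+|b_2|)$. The derivatives $\Phi_1,\Phi_2,\Phi_{11},\Phi_{22}$ are bounded, and $\sigma\le\bar\sigma$ for a known $\bar\sigma>0$.

**Assumption (A3).** $\sigma\ge\underline\sigma>0$.

Assumptions (A1) and (A2) follow from those of [1]. Assumption (A3) is used only for lower bounds. In (2) we fix any $P_0>\sup_t\mathbb E\phi(t)^2$ and regard it as part of the plant data.

For $t_0\ge0$, $0<\tau\le1$ and $\sigma_0>0$, introduce the scaled variables
$$
X_i(t)=\frac{x_i(t_0+\tau t)}{\sigma_0\tau^{n+3/2-i}},\qquad
v(t)=\frac{u(t_0+\tau t)}{\sigma_0\tau^{1/2}},\qquad
w(t)=\frac{\phi(t_0+\tau t)}{\sigma_0\tau^{1/2}} . \tag{3}
$$
By (A1) they satisfy
$$
\dot X_i=X_{i+1}+\Delta_i\ \ (i<n),\qquad \dot X_n=v+w+\Delta_n,\qquad |\Delta|\le C_0\tau|X| . \tag{4}
$$

When $\Delta=0$, a jump of $v$ of size $a$ at time $s$ adds $aS(t-s)$ to $X_1$. The first lemma shows how a polynomial error can be removed by changing the sizes of future jumps ($\lambda=1$), or their sizes and times ($\lambda=2$). For a real polynomial $\nu$ of degree at most $n$, set
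$$
\|\nu\|=\max_{0\le j\le n}3^{-j}j!\,|\nu^{(n-j)}(0)| .
$$

**Lemma 3.1.** *Let $\lambda\in\{1,2\}$ and $\Gamma>e^{1/\lambda}$. For all large $m$ there is an integer $N$ with $m+6\le N\le Cm$ and the following properties. Let $s=(s_6,\dots,s_N)$ satisfy $|s_j-j+\frac12|\le\frac18$, and let $\nu$ be as above.*

*(i) There are real $\alpha_j,\beta_j$, linear in $\nu$ and smooth in $s$, with $\beta_j=0$ if $\lambda=1$, such that*
$$
R(t)=\nu(t)+\sum_{j=6}^N\big[\alpha_jS(t-s_j)-\beta_jS'(t-s_j)\big]
$$
*vanishes for $t\ge N$, and*
$$
|\alpha_j|+|\beta_j|\le\Gamma^m\|\nu\|,\qquad \sup_{t\ge0}|R(t)|\le(\Gamma/\pi)^m\|\nu\| .
$$

*(ii) For either choice of sign, there are $\alpha_j^*$, continuous in $(s,\nu)$, with $\pm(-1)^j\alpha_j^*\ge0$, such that $R^*=\nu+\sum_j\alpha_j^*S(\cdot-s_j)$ vanishes for $t\ge N$ and $|\alpha_j^*|+\sup_{t\ge0}|R^*|\le\Lambda\|\nu\|$.*

**Proof.** See Section 4.

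We now design a periodic ADRC ($\lambda=1$) and an event-triggered ADRC ($\lambda=2$). Use (3) with $t_0=0$ and $\sigma_0=\bar\sigma$, and take
$$
\tau=h,\ A=0\quad(\lambda=1);\qquad \tau=(1+1/m)h,\ A=16m^2N\Gamma^m\quad(\lambda=2).
$$
The controller keeps a plan of jump times and sizes $(t_j,a_j)_{j\ge1}$. Initially $t_j=j-\frac12$ and $a_j=(-1)^jA$, which is a square-wave dither. The periodic response to this dither is the Euler spline
$$
\mathcal E(t)=A\sum_{l\text{ odd}}(\mathrm i\pi l)^{-m}e^{\mathrm i\pi l(t+1/2)},\qquad |\mathcal E|\le3A\pi^{-m}. \tag{5}
$$

*The ESO.* At each scaled time $k=1,2,\dots$, let $\hat Y_k$ be the polynomial of degree at most $n$ that interpolates $X_1$ at the points $k-l/(4n)$, $0\le l\le n$. This is a deadbeat ESO. It estimates $X_i(k)$ by $\hat Y_k^{(i-1)}(k)$ and the total disturbance by $\hat Y_k^{(n)}-v(k)$. Let $\hat Y_0$ be the polynomial equal to $\mathcal E$ on $[-\frac12,\frac12]$. The innovation is
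$$
\nu_k(t)=\hat Y_k(k+t)-\hat Y_{k-1}(k+t)-a_k(k+t-t_k)^n/n! .
$$

*The compensator and the ETM.* At time $k$ put $s_j=t_{k+j}-k$, and revise the entries $k+6,\dots,k+N$ of the plan as follows.

- If $\lambda=1$, add $\alpha_j(s,\nu_k)$ to $a_{k+j}$.
- If $\lambda=2$ and $\|\nu_k\|\le m$, solve
$$
\frac{da_{k+j}}{d\theta}=\alpha_j(s,\nu_k),\qquad \frac{ds_j}{d\theta}=\frac{\beta_j(s,\nu_k)}{a_{k+j}},\qquad 0\le\theta\le1, \tag{6}
$$
starting from the current plan, and keep the final values.
- If $\lambda=2$ and $\|\nu_k\|>m$, keep the times and add $\alpha_j^*(s,\nu_k)$ to $a_{k+j}$, with $(-1)^{k+j}\alpha_j^*\ge0$.

The input is
$$
v(t)=\sum_{j\ge1}a_j\mathbf 1_{\{t\ge\hat t_j\}} . \tag{7}
$$
For $\lambda=1$, $\hat t_j=t_j$. For $\lambda=2$, $\hat t_j$ is $t_j$ rounded up to a multiple of $1/K_n$, where $K_n$ is the clock resolution. The only plant data used are $n$ and $\bar\sigma$.

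**Remark 3.1.** The execution times depend on the measurements but are fixed several periods ahead, as in self-triggered control. The $n+1$ samples of one period can be sent in one packet, so the sensor channel also carries at most one packet per time $h$.

**Theorem 3.1.** *Let $\epsilon>0$ and $e^{1/\lambda}<\Gamma<e^{1/\lambda}+\pi\epsilon$. There are $n_0$ and integers $K_n\le m^{Cm}$, independent of the plant, with the following property. For every plant of order $n\ge n_0$ satisfying (A1) and (A2), there is $h_*>0$ such that, for $h\le h_*$ and every $x(0)$, the controller (7) is $h$-admissible and*
$$
\limsup_{t\to\infty}\mathbb Ey(t)^2\le\bar\sigma^2\Big(\frac{e^{1/\lambda}}\pi+\epsilon\Big)^{2n}h^{2n+1}. \tag{8}
$$
*Moreover, $\limsup_t\mathbb Ex_i(t)^2\le C_0h^{2n+3-2i}$ for $1\le i\le n$. For $\lambda=1$ the controller is periodic. For $\lambda=2$ all inter-execution times lie in $[h,(1+2/m)h]$.*

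**Proof.** See Section 4.

The converse rests on a statement about a single time window. Let $W$ be a standard Brownian motion on $I=[0,L]$, and let $\zeta$ be a random element independent of $W$. A *window strategy* is a pair $(v,Y)$ with $Y^{(n)}=v+W$ such that:

- $v$ is right-continuous and piecewise constant;
- $v(t)$ is a measurable function of $(\zeta,W|_{[0,t]})$;
- the initial values of $Y$ are measurable functions of $\zeta$.

Let $\mathcal N$ be the number of jumps of $v$ in $(0,L)$.

**Lemma 3.2.** *Let $\lambda\in\{1,2\}$, $\gamma>1-1/\lambda$ and $0<\vartheta<1$. There are $L>0$ and $0<\delta<1$ such that*
$$
\mathbb P\Big(\mathcal N\le(1+\delta)\frac{mL}\pi,\ \ m!\int_I|Y|\,dt\le e^{-\gamma m}\Big)\to0\qquad(m\to\infty). \tag{9}
$$
*For $\lambda=2$ this holds uniformly over all window strategies. For $\lambda=1$ it holds uniformly over those whose jumps lie in a deterministic set of at most $m^3\exp(m^\vartheta)$ points.*

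**Proof.** See Section 4.

**Theorem 3.2.** *Let $0<\epsilon<\frac12$ and $0<\vartheta<1$. There is $n_0=n_0(\epsilon,\vartheta)$ such that, for every plant of order $n\ge n_0$ satisfying (A1)–(A3) and all sufficiently small $h$,*
$$
\begin{aligned}
&\text{(i)}\quad J^{\rm ev}(h)\ge\underline\sigma^2\Big(\frac{\sqrt e}\pi-\epsilon\Big)^{2n}h^{2n+1},\\
&\text{(ii)}\quad J^{K}(h)\ge\underline\sigma^2\Big(\frac e\pi-\epsilon\Big)^{2n}h^{2n+1}\qquad\text{if } 1\le K\le\exp(n^\vartheta).
\end{aligned}
$$

**Proof.** See Section 4.

For each class, let $h^\bullet(J_*)=\sup\{h:J^\bullet(h)\le J_*\}$. This is the longest mean inter-execution time compatible with the accuracy $J_*$.

**Corollary 3.1 (the $\sqrt e$ law).** *Take one plant of each order $n$, satisfying (A1)–(A3), with $\ln(\bar\sigma/\underline\sigma)=o(n)$. Then*
$$
\lim_{n\to\infty}\lim_{J_*\to0}\frac{h^{\rm ev}(J_*)}{h^{\rm per}(J_*)}=\sqrt e,\qquad
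\lim_{n\to\infty}\lim_{h\to0}\frac1n\ln\frac{J^{\rm per}(h)}{J^{\rm ev}(h)}=1,
$$
*where each inner limit stands for either the upper or the lower limit. If the class "ev" is replaced by a clock with $1\le K\le\exp(n^\vartheta)$, $0<\vartheta<1$, the two limits are $1$ and $0$.*

**Proof.** See Section 4.

**Remark 3.2.** The constants have an informal explanation. With $\lambda$ free parameters per update, the noise can be shaped up to the scaled frequency $\lambda\pi$. An output of size $(\Gamma/\pi)^m$ permits a sensitivity $(\Gamma\omega/\pi)^m$ at frequency $\omega$. It also permits jumps of size only $\Gamma^m$, which caps the effect of shifting a jump. Bode's integral then requires $\int_0^{\lambda\pi}\ln(\Gamma\min\{\omega/\pi,1\})\,d\omega\ge0$, that is, $\Gamma\ge e^{1/\lambda}$. Theorem 3.2 shows that bursts of updates and nonlinear strategies cannot evade this bound.

## 4. Proofs of the main results

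### Proof of Lemma 3.1

*Step 1: a fixed polynomial.* Fix $\Gamma_1\in(e^{1/\lambda},\Gamma)$. We construct a real polynomial $p$ with $p(0)=1$ such that
$$
|p(e^{\mathrm i\theta})|\le\Gamma_1\min\{\lambda|\theta|/\pi,1\}\quad(\theta\in\mathbb R),\qquad 0\le p(\xi)\le e^{-c\xi}\quad(0\le\xi\le1). \tag{10}
$$
Put $\mu(\theta)=e^{1/\lambda}\min\{\lambda|\theta|/\pi,1\}$ on $[-\pi,\pi]$. Then $\ln\mu$ has mean zero, and $\mu/|1-e^{\mathrm i\theta}|$ is continuous, positive and even. Approximate the square of this quotient uniformly by a positive cosine polynomial. Take its Fejér–Riesz factor without zeros in the closed disc, multiply by $1-\xi$, and normalize at $0$. For any $\delta_0>0$ this yields $p$ with $p(0)=1$ and $|\ln|p|-\ln\mu|\le\delta_0$ on the circle. For small $\delta_0$ the first part of (10) follows.

Let $\mu^*$ be the Poisson integral of $\ln\mu$. On $[0,\pi]$ the function $\ln\mu$ is nondecreasing and nonconstant, while $\cos\theta$ and the Poisson kernel at $\xi\in(0,1)$ are decreasing. Hence $\mu^*<0$ on $(0,1)$ and $(\mu^*)'(0)<0$. Also $\mu^*(\xi)\to-\infty$ as $\xi\to1$, so $\mu^*(\xi)\le-2c\xi$ on $[0,1)$. The harmonic function $\ln|p|-\mu^*$ is bounded by $\delta_0$ and vanishes at $0$, so it is at most $2\delta_0|\xi|$. Taking $2\delta_0\le c$ completes (10).

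*Step 2: a rational function.* Write $p(\xi)^m=\sum_{l=0}^Mc_l\xi^l$. Put $j(l)=6+\lfloor l/\lambda\rfloor$ and $N=\max\{m+6,j(M)\}$, and define
$$
Q_0(z)=\sum_{l=0}^M\frac{c_l}{z-5-l/\lambda},\qquad Q(z)=Q_0(z)\prod_{l=0}^M\frac{z-5-l/\lambda}{z-s_{j(l)}} .
$$
The poles of $Q$ lie among the $s_j$ and have order at most $\lambda$. Since $p^m$ has an $m$-fold zero at $1$, we have $Q=O(z^{-m-1})$ at infinity.

For $\operatorname{Im}z>0$,
$$
Q_0(z)=-\mathrm i\int_0^\infty e^{\mathrm i\omega(z-5)}p(e^{-\mathrm i\omega/\lambda})^m\,d\omega .
$$
Each factor of the product has modulus at most $1+1/|z-s_{j(l)}|$, and the $s_j$ are $\frac34$-separated. The product is therefore $\lesssim(1+1/\eta)^2$. By (10) and symmetry,
$$
|Q(z)|\lesssim
\begin{cases}\Gamma_1^m\eta^{-3},&\eta\le1,\\ m!\,(\Gamma_1/\pi)^m\eta^{-m-1},&\eta\ge1.\end{cases} \tag{11}
$$
For $|z|\le4$ put $\varsigma=\lambda(5-z)$. By (10) and dominated convergence, uniformly in $z$,
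$$
-\frac{m^\varsigma}\lambda Q_0(z)=\int_0^mp(t/m)^mt^{\varsigma-1}dt\longrightarrow|p'(0)|^{-\varsigma}\int_0^\infty e^{-t}t^{\varsigma-1}dt .
$$
The gamma function has no zeros. On this disc the reciprocal of the product is at most $\prod_l(1+(1+l/\lambda)^{-1})\lesssim1$. Thus $|1/Q|\lesssim1$ on $|z|\le4$ for large $m$.

*Step 3: the coefficients.* Let
$$
\hat\nu(z)=\sum_{j=0}^n(-1)^jj!\,\nu^{(n-j)}(0)z^{-j-1},
$$
so that $|\hat\nu|\le\|\nu\|$ on $|z|=4$. Let $T$ be the principal part of $\hat\nu/Q$ at $0$. Cauchy's formula gives $|T(z)|\lesssim\|\nu\|$ for $|z|\ge\frac92$. The function $QT-\hat\nu$ is regular at $0$, so we may define $\alpha_j,\beta_j$ by
$$
Q(z)T(z)=\hat\nu(z)+\sum_j\Big[\frac{\alpha_j}{z-s_j}+\frac{\beta_j}{(z-s_j)^2}\Big].
$$
They are real, linear in $\nu$ and smooth in $s$, and $\beta_j=0$ if $\lambda=1$.

On the circle $|z-s_j|=\frac12$ we have $|(z-s_j)^2-\frac14|=\eta$. By (11), the function $(z-s_j)^2((z-s_j)^2-\frac14)^3QT$, which is holomorphic in the disc, is $\lesssim\Gamma_1^m\|\nu\|$ there. Cauchy's estimates give $|\alpha_j|+|\beta_j|\lesssim\Gamma_1^m\|\nu\|$.

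For $t>0$ that is not a pole, $R(t)$ is the sum of the residues of $Q(z)T(z)(t-z)^n/n!$ to the left of $t$. This function is $O(z^{-2})$, so $R(t)=0$ beyond the last pole. For $t\ge5$, integration along $\operatorname{Re}z=t$ and (11) give
$$
|R(t)|\lesssim\frac{\|\nu\|}{n!}\Big[\Gamma_1^m\int_0^1\eta^{n-3}d\eta+m!\Big(\frac{\Gamma_1}\pi\Big)^m\int_1^\infty\eta^{-2}d\eta\Big]\lesssim\Big(\frac{\Gamma_1}\pi\Big)^m\|\nu\| .
$$
For $0\le t\le5$ we have $|R|=|\nu|\le8^n\|\nu\|/n!$. Since $\Gamma_1<\Gamma$, (i) follows for large $m$.

For (ii), repeat the residue construction with $Q=\prod_{j=6}^{m+5}(z-s_j)^{-1}$. It gives $\beta_j=0$, $|\alpha_j|\le\Lambda\|\nu\|$, and a response that vanishes beyond the last pole. The residues of $\prod_{j=6}^{m+6}(z-s_j)^{-1}$ alternate in sign and have moduli in $[1/\Lambda,\Lambda]$. Their response also vanishes beyond the last pole. Add these residues multiplied by $\pm\Lambda\|\nu\|$, with $\Lambda$ large enough. This produces the required signs and bounds. $\square$

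### Proof of Theorem 3.1

*Step 1: the plan.* Let $\lambda=2$. Each entry is revised at most $N$ times, and revisions by $\alpha^*$ only increase $(-1)^ja_j$. As long as $(-1)^ja_j\ge A/2$ and $|t_j-j+\frac12|\le\frac18$ for all $j$, the revisions (6) change $a_j$ in total by at most $Nm\Gamma^m=A/(16m)$. They change $t_j$ in total by at most $2Nm\Gamma^m/A=1/(8m)$. So these conditions are never lost, and (6) is always solvable on $[0,1]$.

For $K_n\ge8m$ we obtain $|\hat t_j-j+\frac12|\le1/(4m)$, which gives the stated inter-execution times. For both values of $\lambda$ the input is determined by past samples. Hence (1) has a unique global solution.

Using the plan after step $k$, define the predicted output
$$
\Pi_k(t)=\hat Y_k(t)+\sum_{j>k}a_jS(t-t_j),\qquad t\ge k .
$$
Then $\Pi_0=\mathcal E$, and $\Pi_k=\Pi_{k-1}+R_k(\cdot-k)$ on $[k,\infty)$. In the three cases of the design, $R_k$ equals $R$, $\int_0^1R\,d\theta$ along (6), and $R^*$, respectively. Therefore
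$$
\Pi_k=\mathcal E+\sum_{\substack{k-N<l\le k\\ l\ge1}}R_l(\cdot-l),\qquad
|R_l|\le\Big(\frac\Gamma\pi\Big)^m\|\nu_l\|+\Lambda\|\nu_l\|\mathbf 1_{\{\|\nu_l\|>m\}}. \tag{12}
$$

*Step 2: one period.* By Itô's formula and (A2), $w=w^0+w^1$. Here $w^0$ is a continuous martingale whose quadratic variation has rate at most $1$, and $\|\dot w^1\|_2\le C_0\sqrt h$. For $k\ge2$ let $k'=k-\frac54$ and $I_k=[k',k]$. This interval contains only the $k$th execution. Set
$$
\omega_k=\max_{I_k}|w^0-w^0(k')|,\qquad
\varepsilon_k=\int_{I_k}\big(|\Delta|+|w^1-w^1(k')|\big)dt+|a_k|\,|\hat t_k-t_k| .
$$
The exponential martingale inequality gives $\mathbb P(\omega_k>x)\le2e^{-2x^2/5}$. By (4), on $I_k$,
$$
X_i=\big(P+a_kS(\cdot-t_k)+Z\big)^{(i-1)}+O(\varepsilon_k),\qquad 1\le i\le n. \tag{13}
$$
Here $P$ is a polynomial of degree at most $n$, and $Z^{(n)}=w^0-w^0(k')$ with zero data at $k'$.

Let $\mathcal IZ$ interpolate $Z$ at any $n+1$ points of $I_k$. A divided difference of $Z$ of order $l$ is at most $\omega_k(5/4)^{n-l}/(l!(n-l)!)$ in modulus. Newton's formula and the binomial theorem give
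$$
|(\mathcal IZ)^{(n-j)}|\le\omega_k(5/2)^j/j!\quad\text{on }I_k .
$$
At nodes spaced by $1/(4n)$, the derivatives of any interpolant on nearby bounded intervals are at most $\Lambda$ times the size of the data. Apply these two facts to (13) on the sampling intervals of $\hat Y_{k-1}$ and $\hat Y_k$. We get
$$
\|\nu_k\|\le2\omega_k+\Lambda\varepsilon_k,\qquad
\max_{[k-1,k]}|X_1-\Pi_{k-1}|\le\frac{2\cdot3^n}{n!}\omega_k+\Lambda\varepsilon_k . \tag{14}
$$

*Step 3: small gain.* Let $V_k$ be the sum of $\|\nu_l\|$ over $\max\{1,k-N\}\le l<k$. By (12) and Lemma 3.1, $|a_k|+\sup|\Pi_{k-1}|\le\Lambda(1+V_k)$. Since $\hat Y_{k-1}=\Pi_{k-1}$ on $[k-1,k-\frac34]$, this bounds the coefficients of $\hat Y_{k-1}$, and then those of $P$. Thus
$$
\max_{I_k}|X|+|P^{(n)}|\le\Lambda(1+\omega_k+\varepsilon_k+V_k). \tag{15}
$$
All these variables are square integrable, by induction and Gronwall's inequality. Put $\delta_1=C_0\sqrt h+1/K_n$. For $k\ge N+2$, (4), (14) and (15) imply
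$$
\|\varepsilon_k\|_2\le\Lambda\delta_1\Big(1+\max_{k-N\le l\le k}\|\varepsilon_l\|_2\Big).
$$
If $\Lambda\delta_1\le\frac14$, the sequence is bounded and $\limsup_k\|\varepsilon_k\|_2\le2\Lambda\delta_1$.

By (14), $\|\nu_k\|\mathbf 1_{\{\|\nu_k\|>m\}}\le4\omega_k\mathbf 1_{\{\omega_k>m/4\}}+2\Lambda\varepsilon_k$. Combining this with (5), (12) and (14) yields
$$
\limsup_{t\to\infty}\|X_1(t)\|_2\le3A\pi^{-m}+CN\Big(\frac\Gamma\pi\Big)^m+\frac{C3^n}{n!}+\Lambda\big(e^{-cm^2}+\delta_1\big).
$$
Choose $K_n=m^{Cm}$ with a large integer $C$, and then choose $h$ small. The right side is then $\lesssim(\Gamma/\pi)^m$. Since $\tau^{2n+1}\le e^2h^{2n+1}$, (8) holds for large $n$.

The state bounds follow from (15). On $I_k$ we also have $v+w=P^{(n)}+a_k\mathbf 1_{\{t\ge\hat t_k\}}+w-w(k')$. Hence $\limsup_t\mathbb E(u+\phi)^2\le C_0h$, and (2) holds for small $h$. $\square$

### Proof of Lemma 3.2

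We compare two noise paths that differ on one short interval and produce nearly the same update pattern. The difference of the two responses has a transform with at most $\lambda$ poles per update, and a Jensen inequality shows that these poles are too few.

*Step 1: test maps and the choice of $L,\delta$.* Write $\langle\cdot\rangle=\pi^{-1}\int_0^\pi\cdot\,d\theta$. A *test map* is a function $\varphi$, holomorphic near the closed unit disc and real on the real axis, with $\varphi(0)=0$ and
$$
q(\theta):=\operatorname{Im}\varphi(e^{\mathrm i\theta})\ge c\sin\theta\qquad(0\le\theta\le\pi).
$$
By the maximum principle, $\operatorname{Im}\varphi(\xi)\ge c\operatorname{Im}\xi$ in the upper half-disc. Thus only real points have real images, and $\varphi'\ge c$ on $[-1,1]$.

Put $G(x)=-\ln\varphi^{-1}(x)$ for $0<x<\varphi(1)$, and $G(x)=0$ for larger $x$. This function is nonincreasing. The Taylor expansion of $\varphi$ and the identity $\sum_{l\ge1}l^{-1}\sin l\theta=(\pi-\theta)/2$ give
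$$
\int_0^\infty G\,dx=\int_0^1\frac{\varphi(\xi)}\xi\,d\xi=\langle(\pi-\theta)q\rangle . \tag{16}
$$
Consider the functional
$$
\Psi(q)=\big\langle(1-q)^+-\ln^+q+\lambda(1-\theta/\pi)q\big\rangle .
$$
With $x=1-\theta/\pi$, let $q_*=1/(\lambda x)$ for $x<1/\lambda$, and $q_*=0$ otherwise. Then
$$
\Psi(q_*)=\int_0^{1/\lambda}(1+\ln\lambda x)\,dx+1-\frac1\lambda=1-\frac1\lambda<\gamma .
$$
Truncate $q_*$, smooth its odd extension by the Poisson kernel, and add a small multiple of $\sin\theta$. By dominated convergence this yields a test map $\varphi_0$ with $\Psi(q_0)<\gamma$. We can therefore fix $L>\varphi_0(1)$ large and $\delta$ small so that
$$
\big((1+\delta)L+2\pi\big)\langle(1-q_0)^+\rangle+\lambda(1+\delta)L\langle(1-\theta/\pi)q_0\rangle<(L-\varphi_0(1))\big(\gamma+\langle\ln^+q_0\rangle\big). \tag{17}
$$

*Step 2: a class of similar runs.* Suppose that the probability in (9) stays above a positive constant along a sequence of strategies with $m\to\infty$. Intersect the event with $\{\max_I|W|\le m\}$, and call its points $(\zeta,W)$ *runs*. Put
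$$
\ell=m^{-1/2},\qquad r=m^{-1/4},\qquad d=\lceil m/\ln^2m\rceil .
$$
If $\lambda=2$, divide $I$ into cells of length $\ell$ and classify the runs by their numbers of jumps in the cells. If $\lambda=1$, classify them by their sets of jumps. In either case there are at most $\exp(Cm^{1+\vartheta})$ classes. Some class $\mathcal C$ therefore has $\mathbb P(\mathcal C)^{1/d}=e^{-o(m)}$. The ordered jump times of any two of its runs differ by at most $\ell$, and they coincide if $\lambda=1$.

Fix $s\in[0,L-\ell]$ and split $[s,s+\ell]$ into $d$ equal pieces. The normalized increments of $W$ over the pieces form a standard Gaussian vector. This vector is independent of $\zeta$ and of the process obtained by subtracting from $W$ its piecewise linear contribution. By Fubini's theorem, some section of $\mathcal C$ in these $d$ coordinates has Gaussian measure, and hence Lebesgue measure, at least $\mathbb P(\mathcal C)$. Its diameter in the maximum norm is then at least $\mathbb P(\mathcal C)^{1/d}$.

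Hence $\mathcal C$ contains two runs with the same $\zeta$ and
$$
W(t)-\tilde W(t)=\int_0^t\chi,\qquad \max|\chi|\ge e^{-o(m)}, \tag{18}
$$
where $\chi$ is constant on each piece and zero outside $[s,s+\ell]$. By causality, these runs agree on $[0,s]$.

*Step 3: a common majorant.* For a run define
$$
F(z)=(-1)^mm!\int_I\frac{Y(t)\,dt}{(z-t)^{m+1}},\qquad\text{so that}\qquad |F(z)|\le e^{-\gamma m}\eta^{-m-1}. \tag{19}
$$
Integration by parts gives
$$
F(z)=F_0(z)-\int_I\frac{W(t)\,dt}{(z-t)^2}. \tag{20}
$$
Here $F_0$ is rational, with simple poles at the jumps and poles of order at most $m$ at $0$ and $L$.

Let $E(z)=\prod_t\tanh(\pi(z-t)/4)$, where $t$ runs over the jumps and over $0$ and $L$, each endpoint taken $m$ times. Then $|E|\le1$ in the strip $\eta\le1$, with equality on its boundary. Define $\gamma'\in[0,\gamma]$ by
$$
e^{-\gamma'm}=\max\Big\{e^{-\gamma m},\ \sup_{\mathcal C}\max_I|E|\Big\}.
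$$
Let $G_I$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. The two-constants theorem, applied between $I$ and a level curve of $G_I$ inside the strip, gives
$$
|E(z)|\le\exp\big(-\gamma'm+CmG_I(z)\big) \tag{21}
$$
in the strip, for every run in $\mathcal C$. Since $G_I(z)\le C\operatorname{dist}(z,I)^{1/2}$, Cauchy's estimate on circles of radius $m^{-2}$ gives $|E'|\lesssim e^{-\gamma'm}$ on $I$. Set
$$
F_1(z)=\int_IW(t)\frac{E(t)+E'(t)(z-t)}{(z-t)^2}\,dt,\qquad\text{so that}\qquad |F_1|\lesssim e^{-\gamma'm}\eta^{-2}\quad(\eta\le1).
$$
By (20), $EF+F_1$ is holomorphic in the whole strip, and it vanishes at infinity. The maximum principle gives $|EF|\lesssim e^{-\gamma'm}$ on $\eta=r$. On $\eta=1$ we have $|EF|\le e^{-\gamma m}$. By the three-lines theorem,
$$
\ln|EF|\le-\gamma'm-(\gamma-\gamma')m\eta+o(m)\qquad(r\le\eta\le1).
$$

Fix a *reference run* in $\mathcal C$ for which $\max_I|E|$ is at least half of its supremum. Denote its jumps by $t_k$ and its product by $E_*$. For $r\le\eta\le1$, every run in $\mathcal C$ has $\ln|E|=\ln|E_*|+O(m\ell/r)$. Consequently, uniformly over $\mathcal C$,
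$$
\ln|F|\le U+o(m)\quad(\eta\ge r),\qquad
U(z)=\begin{cases}-\ln|E_*(z)|-\gamma'm-(\gamma-\gamma')m\eta,&\eta\le1,\\-\gamma m-m\ln\eta,&\eta\ge1.\end{cases} \tag{22}
$$

*Step 4: the Jensen inequality.* Call $s$ *regular* if at most $m^{7/8}$ reference jumps lie in $[s-r,s+r]$. We claim that, for each fixed test map and uniformly in regular $s\in[0,L-\varphi(1))$,
$$
\big\langle U(s+\varphi(e^{\mathrm i\theta}))\big\rangle+\lambda\sum_{t_k>s+r}G(t_k-s)\ge-o(m). \tag{23}
$$

Take the two runs in (18) and put $D=F-\tilde F$. By (20), $D$ equals $\int\chi(t)(z-t)^{-1}dt$ plus a rational function. Apart from a pole at $L$, this rational function has only simple poles, located at jumps of the two runs in $[s,L)$. We may assume that $s+\varphi(1)$ is not a pole. Otherwise we use $\varphi(\varrho\xi)$ and let $\varrho\uparrow1$.

Write $\xi_t=\varphi^{-1}(t-s)$. Let $\mathcal B$ be the real Blaschke product of the unit disc with a zero at $\xi_t$ for each of those poles $t<s+\varphi(1)$. Add zeros so that $\mathcal B(\xi_t)\chi(t)$ does not change sign on $[s,s+\ell]$. At most $2m^{7/8}+d$ extra zeros are needed.

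Choose $C$ with $U\ge-Cm$ on the curve $s+\varphi(e^{\mathrm i\theta})$. Let $H$ be the outer function with $H(0)>0$ and boundary modulus $(|D(s+\varphi)|+e^{-Cm})^{-1}$. By symmetry, $H>0$ on $(-1,1)$. The residue theorem gives
$$
\int_s^{s+\ell}|H(\xi_t)\mathcal B(\xi_t)\chi(t)|\,dt
=\frac1{2\pi}\Big|\oint_{|\xi|=1}H\mathcal B\,D(s+\varphi)\,\varphi'\,d\xi\Big|\le\max|\varphi'| . \tag{24}
$$
Restrict the left side to a piece on which $|\chi|$ is largest. Its length is at least $m^{-2}$. On this piece three estimates hold.

- By (19), $\ln|H|$ has boundary $L^1$ norm $O(m)$. Thus $\ln H(\xi_t)=\ln H(0)+O(m\ell)$.
- Each reference jump $t_k>s+r$ accounts for at most $\lambda$ factors of $\mathcal B$. Each such factor has log-modulus at least $-G(t_k-s)-O(\ell/r)$.
- There are $O(m^{7/8})+d$ other factors. Each has mean log-modulus at least $-C\ln m$.

Apply Jensen's inequality to (24) and use (18). This gives
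$$
-\ln H(0)+\lambda\sum_{t_k>s+r}G(t_k-s)\ge-o(m).
$$
Finally, $-\ln H(0)=\langle\ln(|D(s+\varphi)|+e^{-Cm})\rangle$. Where $q\ge r$, the integrand is at most $U+o(m)$ by (22). The arcs where $q<r$ have length $O(r)$. By (19) and $U\ge-Cm$, replacing the integrand by $U$ on these arcs costs at most $O(mr\ln(1/r))=o(m)$. This proves (23).

*Step 5: $\gamma-\gamma'\to0$.* Suppose that $\gamma-\gamma'\ge\kappa>0$ along a subsequence. Let $s$ maximize $|E_*|$ on $I$, so that $|E_*(s)|\ge\frac12e^{-\gamma'm}$. The $m$-fold zeros at the endpoints force $\operatorname{dist}(s,\{0,L\})\ge4c_1$ for some $c_1\in(0,\frac12)$ independent of $m$.

For $|z-s|\le2c_1$ we have $G_I(z)\le C|z-s|$. By (21) and Jensen's formula, at most $1+Cmx$ reference jumps lie within distance $x\le c_1$ of $s$. In particular $s$ is regular.

For $0<\varrho<1$ put $c_2=c_1(1-\varrho)$ and take the test map $\varphi(\xi)=c_2\xi/(1+\varrho\xi)$. Then $|\varphi|\le c_1$ and
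$$
\int G\,dx\le c_2,\qquad \langle q\rangle=\frac{c_2}{\pi\varrho}\ln\frac{1+\varrho}{1-\varrho}.
$$
Since $G$ is nonincreasing, the counting bound shows that the sum in (23) is at most $Cmc_2$, with $C$ independent of $\varrho$. Subharmonicity gives $\langle-\ln|E_*(s+\varphi)|\rangle\le\gamma'm+\ln2$. Hence (23) implies $\kappa\langle q\rangle\le Cc_2$. This is false for $\varrho$ close to $1$.

*Step 6: averaging.* Use (23) with $\varphi_0$ and integrate over $0\le s<L-\varphi_0(1)$. The points that are not regular have measure at most $2r\mathcal N m^{-7/8}=o(1)$. The left side of (23) is at least $-Cm$ everywhere. So the integral is at least $-o(m)$.

The function $-\ln|\tanh(\pi z/4)|$ is the Green function of the strip with pole at $0$. Its integral along a horizontal line at height $\eta$ is $\pi(1-\eta)$. Therefore
$$
\int_{\mathbb R}-\ln|E_*(x+\mathrm i\eta)|\,dx\le m\big((1+\delta)L+2\pi\big)(1-\eta).
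$$
By (16), the second term of (23) integrates to at most $m\lambda(1+\delta)L\langle(1-\theta/\pi)q_0\rangle$. By Step 5, the remaining terms of $U$ integrate to $-m(L-\varphi_0(1))(\gamma+\langle\ln^+q_0\rangle)+o(m)$. By (17), the total is at most $-cm$. This is a contradiction. $\square$

### Proof of Theorem 3.2

Take $\lambda=2$ for (i) and $\lambda=1$ for (ii), and put $\beta=e^{1/\lambda}/\pi-\epsilon$. Choose $\gamma$ with $1-1/\lambda<\gamma<1-\ln(\pi\beta)$, and take $L,\delta$ from Lemma 3.2. Fix a plant of large order. Suppose that for arbitrarily small $h$ the class in question contains a controller with $J\le\underline\sigma^2\beta^{2n}h^{2n+1}$.

*Step 1: a good window.* Put $\tau=mh/\pi$ and split time into windows $[t_0,t_0+L\tau]$. In each window use (3), with $\sigma_0$ equal to the volatility at $t_0$. Choose a window uniformly among sufficiently many initial ones. By (2), the expectations of
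$$
\mathcal N,\qquad \int_IX_1^2\,dt,\qquad \int_I(v+w)^2dt
$$
are at most
$$
(1+\delta/3)mL/\pi,\qquad 2L\beta^{2n}(\pi/m)^{2n+1},\qquad C_0/h,
$$
respectively. In case (ii), the mean number of clock points in the window is at most $KmL$.

By Markov's inequality, the following event has probability at least $\delta/3-3/m\ge\delta/4$: we have $\mathcal N\le(1+\delta)mL/\pi$, and the other quantities are at most $m$ times these bounds. Fix a deterministic window in which this event has probability at least $\delta/4$. In case (ii) the window contains at most $m^3\exp(m^\vartheta)$ clock points.

*Step 2: removing the nonlinear terms.* Variation of constants in (4), together with equivalence of norms on polynomials, gives
$$
\max_I|X|\le C_0\Big(\|X_1\|_{L^2(I)}+\|v+w\|_{L^2(I)}+\max_I|\Delta|\Big).
$$
Since $|\Delta|\le C_0h|X|$, on the event of Step 1 we obtain $\max_I|\Delta|\le C_0\sqrt h$ for small $h$.

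*Step 3: freezing the volatility.* Define
$$
W(t)=\frac{\Phi_1\,[B_1(t_0+\tau t)-B_1(t_0)]+\rho_1\sqrt{2\rho_2}\,\Phi_2\,[B_2(t_0+\tau t)-B_2(t_0)]}{\sigma_0\sqrt\tau},
$$
with $\Phi_1,\Phi_2$ evaluated along the noise at time $t_0$. This is one coordinate of a rotated planar Brownian motion. Let $\zeta$ consist of the other coordinate, the noise up to $t_0$, and the seed. Then $\zeta$ is independent of $W$, and $v(t)$ is a function of $(\zeta,W|_{[0,t]})$.

By (A2), $\Phi_1$ and $\Phi_2$ differ by $O(\tau^{1/4})$ from the difference quotients of $\Phi$ with step $\tau^{1/4}$. Within the window, the values of $\Phi$ in these quotients change by $O(\tau^{1/2})$ in mean square norm. Thus $\Phi_1,\Phi_2$ change by $O(\tau^{1/4})$ in that norm, uniformly in $t_0$. Itô's formula and Doob's inequality now give
$$
\Big\|\max_I|w-w(0)-W|\Big\|_2\le C_0h^{1/4}.
$$

Let $Y^{(n)}=v+w(0)+W$ with initial values $X(0)$. Then $(v+w(0),Y)$ is a window strategy. On the event of Step 1, $\max_I|Y-X_1|\to0$ in probability as $h\to0$. On the same event, Stirling's formula gives
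$$
m!\int_I|X_1|\,dt\lesssim(\pi\beta/e)^m ,
$$
so the left side is at most $\frac12e^{-\gamma m}$ for large $m$. For small $h$, the event in (9) therefore has probability at least $\delta/5$. This contradicts Lemma 3.2 once $n\ge n_0$, where $n_0$ does not depend on the plant. $\square$

### Proof of Corollary 3.1

By Theorems 3.1 and 3.2, for large $n$ and small $h$,
$$
\underline\sigma^2\Big(\frac{e^{1/\lambda}}\pi-\epsilon\Big)^{2n}\le\frac{J^\bullet(h)}{h^{2n+1}}\le\bar\sigma^2\Big(\frac{e^{1/\lambda}}\pi+\epsilon\Big)^{2n}.
$$
Here $\lambda=2$ for the class "ev", and $\lambda=1$ for the other two classes. The cost limits follow.

The function $J^{\rm ev}$ is positive and nondecreasing, and it bounds the other costs from below. Hence $h^\bullet(J_*)\to0$ as $J_*\to0$, and the displayed bounds can be inverted. Let $n\to\infty$ and then $\epsilon\to0$ to obtain the rate limits. $\square$

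## 5. An example

The results are asymptotic, so we give an analytic example in place of simulations. Extend the second-order example of [1] to any order $n\ge2$ by taking $g_i=\sin(x_1+\dots+x_i)$, $\rho_1=\rho_2=1.5$, and
$$
f=x_1+2x_2+\sin t+\cos(x_1+x_2)+w_1^3+w_2,\qquad w_1=2\sin(t+B_1(t)).
$$
Then $\Phi_2=1$ and $\Phi_1=24\sin^2(t+b_1)\cos(t+b_1)$. Assumptions (A1)–(A3) hold for every $n$, with $\underline\sigma^2=27/4$ and $\bar\sigma^2=27/4+256/3$. By Corollary 3.1, the best ETM saves a limiting fraction $1-e^{-1/2}\approx39.3\%$ of the updates needed by the best periodic controller.

## 6. Concluding remarks

For the random nonlinear systems (1) with nondegenerate noise and bounded input power, the value of event triggering has been determined in the limit of high accuracy followed by high order. When the ratio of the volatility bounds is subexponential in $n$, it is a factor $\sqrt e$ in update rate and $e^{n+o(n)}$ in mean square output. A dwell time equal to the period of the periodic competitor does not reduce this gain, whereas a clock with at most $\exp(n^\vartheta)$ ticks per update, $\vartheta<1$, removes it.

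These are performance limits under ideal sensing and actuation. The thresholds $n_0$ and $h_*$ are not explicit, and the attaining controller needs exact samples, a known input gain and very accurate timing. The optimal constants for each fixed $n$, the gain for clocks with $K=e^{cn}$, and the effect of measurement noise remain open.
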